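\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=3cm]{geometry}

\def\P{{\mathbb P}} \def\E{{\mathbb E}} \def\R{{\mathbb R}}
\def\FF{\mathcal{F}} \def\TT{\mathcal{T}}
\def\d{\mathrm{d}}
\def\Hb{\overline{H}}
\def\Ei{\E^{\infty}}
\newcommand{\exit}{\hfill$\square$\medskip}

\newtheorem{Thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Rem}{Remark}
\newtheorem{Problem}{Problem}

\title[A short proof for drift change detection]{A short proof of the free-boundary theorem for multivariate L\'evy-type drift change detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we give a short, self-contained proof of the theorem of Krawiec and Palmowski on Bayesian quickest detection for a multivariate jump-diffusion whose law changes by an exponential tilt. For every prior without atoms in $(0,\infty)$, a threshold rule is optimal and the value function solves a free-boundary problem for the Dynkin generator, with continuous fit. For the 0-modified exponential prior the threshold is constant and the normal entrance condition holds. Smooth fit is proved whenever the log-likelihood ratio has a nonzero Gaussian part. An example shows that this assumption, which is not explicit in the original statement, cannot be dropped. Both smooth fit and normal entrance are derived from one observation: forbidding the alarm during the first $h$ units of time costs $O(h)$. No regularity of the free boundary is needed.
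\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
In a quickest detection problem one watches a process whose law changes at an unobservable moment $\theta$, and tries to raise an alarm soon after $\theta$ but not before it. The Bayesian version goes back to Shiryaev \cite{Sh}, who solved it for a Brownian motion and an exponential prior. The Poisson case was treated by Peskir and Shiryaev \cite{PS02} and Bayraktar et al. \cite{BDK}, and the compound Poisson case by Gapeev \cite{Ga} and Dayanik and Sezer \cite{DS}. For the exponential prior, Dayanik et al. \cite{DPS} solved the problem with several Wiener and compound Poisson sources by means of a sequence of stopping problems for a diffusion, and Krawiec et al. \cite{KPP} studied a one-dimensional jump-diffusion. Other priors appear in Zhitlukhin and Shiryaev \cite{ZS} and in Ekstr\"om and Vaicenavicius \cite{EV}.

Our {\it main goal} is a simple proof of the main theorem of Krawiec and Palmowski \cite[Thm. 1]{KP}, which covers a multivariate jump-diffusion and any prior without atoms in $(0,\infty)$. It says that one should stop when the posterior probability of the change reaches a curve $A^*(t)$, and that the value function solves a free-boundary problem on that curve. The proof in \cite{KP} computes the generator of the posterior process by It\^o calculus and then applies the Markovian theory of optimal stopping \cite{PS06}. For the boundary conditions it refers to the arguments of \cite{KPP}, where the threshold is constant.

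The delicate point is smooth fit. The usual probabilistic route, see De Angelis and Peskir \cite{DP}, requires showing that the process started on the boundary enters the stopping set at once. One normally deduces this from monotonicity or Lipschitz continuity of the boundary, and neither is at hand when the prior is merely continuous.

Our {\it method} avoids this question. Replace an alarm time $\tau$ by $\tau\vee h$. This creates no new false alarms and adds at most $h$ to the delay. Hence the value function differs by $O(h)$ from its own expected value $h$ units of time later. Suppose that the log-likelihood ratio has a nonzero Gaussian part. Then a move of the starting point by a distance of order $\sqrt h$ can be undone on $[0,h]$ by a Cameron--Martin shift of norm one. By H\"older's inequality, the gain from continuing at such a distance from the boundary is $O(h^{2/3})=o(\sqrt h)$, which is smooth fit. For the exponential prior, the same postponement bound at the origin gives normal entrance. We use no It\^o formula, no expression for the generator and no theorem from optimal stopping theory. The probabilistic tools are the strong Markov property of L\'evy processes, optional sampling and the Cameron--Martin formula.

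Several ingredients are borrowed, although we prove all of them. The passage to the no-change measure (Lemma \ref{lem:bayes}) is that of \cite{ZS}; see also \cite{BDK,DPS}. Lemma \ref{lem:dp} collects classical facts, cf. \cite[Chap. I]{PS06}. The postponement bound (Lemma \ref{lem:post}) is an elementary relative of the Lewy--Stampacchia inequality \cite{LS}. In a similar spirit, Jacka and Norgilas \cite{JN} control the compensator of a Snell envelope and deduce smooth fit for one-dimensional diffusions. Lemma \ref{lem:shift} is a Harnack inequality of the type introduced by Wang \cite{Wa}, proved by a change of measure as in Arnaudon et al. \cite{ATW}. Our contribution is to derive the boundary conditions from the last two lemmas.

Section \ref{sec:model} presents the model and the theorem. In Section \ref{sec:gsr} we pass to the Generalized Shiryaev-Roberts statistic and state the four lemmas. Section \ref{sec:ex} contains two examples, which the proof does not use. All proofs are collected in Section \ref{sec:proofs}.

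\section{Model description and main results}\label{sec:model}
Let $X$ be the coordinate process on the space of c\`adl\`ag paths in $\R^d$ starting from $0$, and let $(\FF_t)_{t\ge0}$ be its right-continuous natural filtration. Under the pre-change measure $\P^\infty$,
\[
X_t=\sigma W_t+\sum_{n=1}^{N_t}\xi_n-\mu^\infty m^\infty t .
\]
Here $\sigma$ is a $d\times d$ matrix, $W$ is a standard Brownian motion, $N$ is a Poisson process of rate $\mu^\infty\ge0$, the jumps $\xi_n$ have law $F^\infty$ and mean $m^\infty$, and all of these are independent. The post-change measure $\P^0$ is given by the exponential tilt
\[
\frac{\d\P^0}{\d\P^\infty}\Big|_{\FF_t}=L_t:=e^{z\cdot X_t-Kt},\qquad K:=\log\Ei e^{z\cdot X_1}<\infty,
\]
for some $z\in\R^d$. This is the model of \cite{KP}. In the notation used there, the jump measure becomes $\mu^0F^0(\d u)=e^{z\cdot u}\mu^\infty F^\infty(\d u)$ and the new drift is $r=\sigma\sigma^Tz+\mu^0m^0-\mu^\infty m^\infty$; see \cite{PR}. The proof does not need these formulas. Under $\P^\infty$ the process $L$ is a positive martingale, and $\log L$ is a L\'evy process with Gaussian coefficient
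\[
\beta:=|\sigma^Tz| .
\]

Given $\theta=v$, the increments of $X$ follow $\P^\infty$ before $v$ and $\P^0$ after $v$. Thus the law of $X$ has $\P^\infty$-density $L_s/L_{s\wedge v}$ on $\FF_s$. The prior distribution function of $\theta$ is
\[
G=x+(1-x)H,\qquad x\in[0,1],
\]
where $H$ is a continuous distribution function with $H(0)=0$. We put $\Hb:=1-H$ and $T:=\inf\{t:H(t)=1\}\in(0,\infty]$.

To start the problem at a time $t<T$, let $\P_{t,x}$ be the joint law of $(X,\theta)$ for the prior
\[
\P_{t,x}(\theta>s)=(1-x)\Hb(t+s)/\Hb(t),\qquad s\ge0 .
\]
The prior $G$ corresponds to $t=0$. Let $\pi_s:=\P_{t,x}(\theta\le s\,|\,\FF_s)$ be the right-continuous posterior probability process, with $\pi_\infty:=1$. Under $\P_{t,x}$, the pair $(t+s,\pi_s)_{s\ge0}$ is the time-space posterior Markov process started at $(t,x)$.

Let $\TT$ be the class of $[0,\infty]$-valued stopping times of $(\FF_t)$. All our measures are equivalent on each $\FF_t$. As usual, a time that is a.s. equal to a stopping time is identified with it, so first entrance times belong to $\TT$.

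\begin{Problem}\label{P1}
Given $c>0$, minimize $\P_{0,x}(\tau<\theta)+c\,\E_{0,x}(\tau-\theta)^+$ over $\tau\in\TT$.
\end{Problem}
\begin{Problem}\label{P2}
Given $c>0$, minimize $\E_{0,x}\big[1-\pi_\tau+c\int_0^\tau\pi_s\,\d s\big]$ over $\tau\in\TT$.
\end{Problem}
The two criteria coincide by Lemma \ref{lem:bayes} below. Their optimal value is $V^*(x)=f_0(x)$, where
\[
f_t(x):=\inf_{\tau\in\TT}\E_{t,x}\Big[1-\pi_\tau+c\int_0^\tau\pi_s\,\d s\Big],\qquad t<T .
\]
Recall that the Dynkin generator of the time-space process is
\begin{equation}\label{dynkin}
\Big(\frac{\partial}{\partial t}+\mathcal A\Big)f_t(x):=\lim\frac{\E_{t,x}f_{t+\rho}(\pi_\rho)-f_t(x)}{\E_{t,x}\rho},
\end{equation}
where $\rho$ is the exit time of $(t+s,\pi_s)_{s\ge0}$ from a neighbourhood of $(t,x)$ in $[0,T)\times[0,1]$, and the neighbourhood shrinks to that point.

\begin{Thm}\label{main}
For every continuous $H$ as above there is a function $A^*:[0,\infty)\to(0,1]$, equal to $1$ on $[T,\infty)$, with the following properties.
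\begin{enumerate}
\item[(i)] The stopping time $\tau^*=\inf\{t\ge0:\pi_t\ge A^*(t)\}$ is $\P_{0,x}$-a.s. finite and optimal in Problems \ref{P1} and \ref{P2}.
\item[(ii)] For each $t<T$, the number $A^*(t)$ is the unique level for which the value function satisfies
\begin{equation}\label{system}
\begin{array}{cl}
\big(\frac{\partial}{\partial t}+\mathcal A\big)f_t(x)=-cx,& 0\le x<A^*(t),\\[2pt]
f_t(x)=1-x,& A^*(t)\le x\le1 .
\end{array}
\end{equation}
\item[(iii)] For each $t<T$,
\begin{equation}\label{contfit}
f_t(A^*(t)-)=1-A^*(t)\qquad\text{\rm(continuous fit)},
\end{equation}
and, provided that $\beta>0$,
\begin{equation}\label{smoothfit}
f_t'(A^*(t)-)=-1\qquad\text{\rm(smooth fit)}.
\end{equation}
\item[(iv)] If $H(t)=1-e^{-\lambda t}$ with $\lambda>0$, then $f_t=f=V^*$ and $A^*(t)=A^*\in(0,1)$ do not depend on $t$, and
\begin{equation}\label{norment}
f'(0+)=0\qquad\text{\rm(normal entrance)}.
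\end{equation}
\end{enumerate}
\end{Thm}

The Bayes risk of a fixed rule is affine in $x$, so $f_t$ is concave. Hence \eqref{smoothfit} and \eqref{norment} may be read either as one-sided derivatives or as limits of derivatives. From time $T$ on we have $\pi\equiv1$, so there is no boundary problem to consider there.

\begin{Rem}\rm
Theorem \ref{main} is \cite[Thm. 1]{KP}, with two differences in the hypotheses. First, the assumption $G'(0)>0$ made there is not needed. Second, we state explicitly the condition $\beta>0$ for smooth fit. It holds automatically if $\sigma$ is invertible and $\P^0\ne\P^\infty$. In \cite{KP} only $\sigma_{ii}>0$ is required of $\sigma$, and Section \ref{ex:deg} shows that \eqref{smoothfit} can then fail.
\end{Rem}

\section{Generalized Shiryaev-Roberts statistic}\label{sec:gsr}
For $t,y\ge0$ define
\begin{equation}\label{psi}
\psi_s=\psi^{t,y}_s:=yL_s+\int_0^s\frac{L_s}{L_v}\,\d_vH(t+v),\qquad s\ge0 .
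\end{equation}
Since $\Ei[L_s/L_v]=1$ for $v\le s$,
\begin{equation}\label{mean}
\Ei\psi_s=y+H(t+s)-H(t).
\end{equation}
We introduce a cost process, its expectation and its optimal value:
\[
Z_s=Z_s^{t,y}:=\Hb(t+s)+c\int_0^s\psi_v\,\d v,\qquad J(t,y,\tau):=\Ei Z_\tau,\qquad U(t,y):=\inf_{\tau\in\TT}J(t,y,\tau).
\]
With $Z_\infty:=c\int_0^\infty\psi_v\,\d v$, the paths of $Z$ are continuous from $[0,\infty]$ to $[0,\infty]$. Clearly $0\le U(t,y)\le\Hb(t)$.

\begin{Lemma}\label{lem:bayes}
Let $t<T$ and $x<1$. Write $x=y/(y+\Hb(t))$ and $k=1/(y+\Hb(t))$. For every $\tau\in\TT$, on the event $\{\tau<\infty\}$,
\begin{equation}\label{bayes}
\frac{\d\P_{t,x}}{\d\P^\infty}\Big|_{\FF_\tau}=k\big(\psi_\tau+\Hb(t+\tau)\big),\qquad \pi_\tau=\frac{\psi_\tau}{\psi_\tau+\Hb(t+\tau)} .
\end{equation}
Moreover,
\begin{equation}\label{risk}
\P_{t,x}(\tau<\theta)+c\,\E_{t,x}(\tau-\theta)^+=\E_{t,x}\Big[1-\pi_\tau+c\int_0^\tau\pi_s\,\d s\Big]=kJ(t,y,\tau).
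\end{equation}
In particular,
\begin{equation}\label{fU}
f_t(x)=kU(t,y),\qquad 1-x-f_t(x)=k\big(\Hb(t)-U(t,y)\big).
\end{equation}
\end{Lemma}

It is therefore enough to study $U$. Put
\[
b(t):=\inf\{y\ge0:U(t,y)=\Hb(t)\}\in[0,\infty],\qquad S_s=S^{t,y}_s:=U(t+s,\psi_s)+c\int_0^s\psi_v\,\d v,
\]
and $S_\infty:=Z_\infty$. Note that $S\le Z$.

\begin{Lemma}\label{lem:dp}
{\rm(a)} The function $U(t,\cdot)$ is concave and nondecreasing. The set $D:=\{(t,y):U(t,y)=\Hb(t)\}$ is closed and equals $\{(t,y):y\ge b(t)\}$.

{\rm(b)} For every $\rho\in\TT$ we have $\Ei S_\rho=\inf_{\tau\ge\rho}\Ei Z_\tau\ge U(t,y)$.

{\rm(c)} The time $\tau_D:=\inf\{s\ge0:(t+s,\psi_s)\in D\}$ attains $U(t,y)$. Hence $\Ei S_\rho=U(t,y)$ for every stopping time $\rho\le\tau_D$.
\end{Lemma}

Smooth fit and normal entrance rest on the next two inequalities.

\begin{Lemma}\label{lem:post}
For all $t,y\ge0$ and $h>0$,
\[
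0\le U(t,y)-\Ei U(t+h,\psi^{t,y}_h)\le ch\big(y+H(t+h)-H(t)\big).
\]
\end{Lemma}

\begin{Lemma}\label{lem:shift}
Let $\beta>0$ and let $g:[0,\infty)\to[0,1]$ be nonincreasing. For $t,y\ge0$, $h>0$ and $y_h:=ye^{-\beta\sqrt h}$,
\[
\Ei g(\psi_h^{t,y_h})\le e\,\big(\Ei g(\psi_h^{t,y})\big)^{2/3}.
\]
\end{Lemma}

\section{Examples}\label{sec:ex}
\subsection{Failure of smooth fit for a singular diffusion matrix}\label{ex:deg}
Smooth fit can fail in the Poisson disorder problem \cite{PS02}, and that problem can be embedded in the present model with $\sigma_{ii}>0$. Let $d=2$, let all entries of $\sigma$ be $1$, and take
\[
z=(\log4,-\log4),\qquad \mu^\infty=1,\qquad F^\infty=\delta_{(1,0)},\qquad H(t)=1-e^{-t},\qquad c=1 .
\]
Then $\beta=0$, $r=(3,0)$ and $L_s=4^{N_s}e^{-3s}$. By Theorem \ref{main}, the optimal rule stops when the posterior odds $e^s\psi^{0,y}_s$ reach $b:=b(0)=A^*/(1-A^*)$. As $J(0,y,h)=1+(y-1)h+o(h)$, we have $b\ge1$.

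Before the first jump time $\eta$ of $N$, the odds equal $\frac12+(y-\frac12)e^{-2s}$. So for $y<b$ the optimal rule $\tau_D$ satisfies $\tau_D\ge\eta$. Using this same rule from a starting point $y'<y$ gives
\[
U(0,y)-U(0,y')\ge(y-y')\,\Ei\int_0^\eta L_s\,\d s=\frac{y-y'}4 .
\]
Let $y\uparrow b$. By \eqref{fU} we get $1-x-f(x)\ge(A^*-x)/4$ for $x<A^*$, and so $f'(A^*-)\ge-3/4$.

\subsection{A prior for which the threshold reaches one}
Suppose that $\limsup_{h\downarrow0}(H(t+h)-H(t))/h=\infty$ for some $t<T$. By \eqref{mean}, for every $y$ there is an $h>0$ with
\[
J(t,y,h)\le\Hb(t)-\big(H(t+h)-H(t)\big)+ch(y+1)<\Hb(t).
\]
Thus $b(t)=\infty$ and $A^*(t)=1$. This is why the proof of Theorem \ref{main}(iii) has two cases.

\section{Proofs}\label{sec:proofs}

\paragraph{\bf Proof of Lemma \ref{lem:bayes}}
Under $\P_{t,x}$ the law of $\theta$ is $k\big(y\delta_0(\d v)+\d_vH(t+v)\big)$. By optional sampling, given $\theta=v$ the law of $X$ has density $L_\tau/L_{\tau\wedge v}$ on $\FF_\tau$, on the event $\{\tau<\infty\}$. Integrating over $v$, for every $\Gamma\in\FF_\tau$ contained in this event we get
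\[
\P_{t,x}(\Gamma,\ \theta\le\tau)=k\,\Ei[\psi_\tau;\Gamma],\qquad \P_{t,x}(\Gamma,\ \theta>\tau)=k\,\Ei[\Hb(t+\tau);\Gamma].
\]
This gives \eqref{bayes} and the equality of the false alarm terms in \eqref{risk}. For the delay terms, write $(\tau-\theta)^+=\int_0^\infty I(\theta\le s<\tau)\,\d s$ and use the first identity at the constant time $s$ with $\Gamma=\{\tau>s\}$. Finally, \eqref{fU} follows because $1-x=k\Hb(t)$.
\exit

\paragraph{\bf Proof of Lemma \ref{lem:dp}}
(a) Since $J(t,y,\tau\wedge n)\to J(t,y,\tau)$, bounded stopping times suffice in the definition of $U$. For $\tau\le n$, the function $J(t,\cdot,\tau)$ is affine and nondecreasing, which gives the first claim.

For such $\tau$, the function $J(\cdot,\cdot,\tau)$ is also continuous. Indeed, $\psi_s=yL_s+\int_t^{t+s}(L_s/L_{v-t})\,\d H(v)$ is continuous in $(t,y)$ for each path, because $L$ is positive and c\`adl\`ag with positive left limits and $H$ has no atoms. By \eqref{mean} and Scheff\'e's lemma, $\psi$ is then continuous in $(t,y)$ as an element of $L^1(\P^\infty\otimes\d s)$ on $[0,n]$. Hence $U$ is upper semicontinuous and $D=\{U\ge\Hb\}$ is closed. Monotonicity in $y$ gives the form of $D$.

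(b) For each rational $q$, the set $\{U<q\}$ is the union of the open sets $\{J(\cdot,\cdot,\tau)<q\}$ over bounded $\tau$, hence of countably many of them. So $U=\inf_nJ(\cdot,\cdot,\tau_n)$ for one fixed sequence of bounded stopping times $\tau_n$.

On $\{\rho<\infty\}$, the path $X':=X_{\rho+\cdot}-X_\rho$ is independent of $\FF_\rho$ and has law $\P^\infty$. By \eqref{psi}, $\psi_{\rho+s}=\psi_s^{t+\rho,\psi_\rho}(X')$, and so
\[
Z_{\rho+s}=c\int_0^\rho\psi_v\,\d v+Z_s^{t+\rho,\psi_\rho}(X').
\]
Let $\tau\ge\rho$. When $\rho$ and the path of $X$ on $[0,\rho]$ are frozen, $(\tau-\rho)^+$ is a stopping time of $X'$. Therefore $\Ei Z_\tau\ge\Ei S_\rho$. Conversely, given $\varepsilon>0$, let $\nu$ be the first $n$ with $J(t+\rho,\psi_\rho,\tau_n)<U(t+\rho,\psi_\rho)+\varepsilon$. It is $\FF_\rho$-measurable, so $\tau:=\rho+\tau_\nu(X')$, with $\tau:=\infty$ on $\{\rho=\infty\}$, is a stopping time. It satisfies $\Ei Z_\tau\le\Ei S_\rho+\varepsilon$.

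(c) We first find some optimal time. Put $\delta(\tau):=\Ei Z_\tau-U(t,y)\ge0$. The identity $Z_{\tau\wedge\tau'}+Z_{\tau\vee\tau'}=Z_\tau+Z_{\tau'}$ yields $\delta(\tau\wedge\tau')\le\delta(\tau)+\delta(\tau')$. Choose $\rho_n\in\TT$ with $\delta(\rho_n)\le2^{-n}$. Fatou's lemma gives first $\delta(\inf_{m\ge n}\rho_m)\le2^{1-n}$, and then $\delta(\hat\tau)=0$ for $\hat\tau:=\liminf_n\rho_n$.

By (b), $U(t,y)\le\Ei S_{\hat\tau}\le\Ei Z_{\hat\tau}=U(t,y)$. Thus $S_{\hat\tau}=Z_{\hat\tau}$ a.s., which forces $\tau_D\le\hat\tau$. Since $D$ is closed and $\psi$ is right-continuous, $Z_{\tau_D}=S_{\tau_D}$. Using (b) again,
\[
\Ei Z_{\tau_D}=\Ei S_{\tau_D}\le\Ei Z_{\hat\tau}=U(t,y).
\]
The last claim now follows from (b).
\exit

\paragraph{\bf Proof of Lemma \ref{lem:post}}
Since $\Hb$ is nonincreasing, $Z_{\tau\vee h}\le Z_\tau+c\int_0^h\psi_s\,\d s$ for every $\tau$. Lemma \ref{lem:dp}(b) with $\rho=h$ therefore gives
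\[
U(t,y)\le\Ei U(t+h,\psi_h)+c\,\Ei\int_0^h\psi_s\,\d s\le U(t,y)+c\,\Ei\int_0^h\psi_s\,\d s .
\]
It remains to apply \eqref{mean}.
\exit

\paragraph{\bf Proof of Lemma \ref{lem:shift}}
Under $\P^\infty$ write $\log L=\beta B+Y$, where $B$ is a standard Brownian motion independent of $Y$. Put $R:=\exp(-B_h/\sqrt h-1/2)$, so that $\Ei R^3=e^3$. By the Cameron--Martin formula, under the measure $R\,\d\P^\infty$ the process $(B_s+s/\sqrt h)_{s\le h}$ is a standard Brownian motion independent of $Y$, and the law of $Y$ is unchanged. Substituting this process for $B$ turns $\psi_h^{t,y_h}$ into
\[
\widetilde\psi:=yL_h+\int_0^he^{\beta(h-v)/\sqrt h}\,\frac{L_h}{L_v}\,\d_vH(t+v)\ \ge\ \psi_h^{t,y}.
\]
Monotonicity of $g$, H\"older's inequality and the bound $g^{3/2}\le g$ give
\[
\Ei g(\psi_h^{t,y_h})=\Ei\big[R\,g(\widetilde\psi)\big]\le\Ei\big[R\,g(\psi_h^{t,y})\big]\le e\,\big(\Ei g(\psi_h^{t,y})\big)^{2/3}.
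\]
\exit

\paragraph{\bf Proof of Theorem \ref{main}}
If $x=1$, then $\pi\equiv1$, immediate stopping is optimal and $f_t(1)=0$. From now on $t<T$, $x<1$, and $y,k$ are as in Lemma \ref{lem:bayes}. Define
\[
A^*(t):=\frac{b(t)}{b(t)+\Hb(t)},
\]
read as $1$ when $b(t)=\infty$. To see that $A^*(t)>0$, let $t_0:=\max\{v:H(v)=H(t)\}$, take $0<h<1/c$ and put $\Delta:=H(t_0+h)-H(t)>0$. By \eqref{mean},
\[
J(t,0,t_0+h-t)\le\Hb(t)-\Delta+ch\Delta<\Hb(t).
\]
So $(t,0)\notin D$, that is, $b(t)>0$.

\smallskip
(i) By \eqref{bayes}, $\pi_s\ge A^*(t+s)$ if and only if $(t+s,\psi_s)\in D$. (For $t+s\ge T$ both conditions hold.) For $t=0$ this says $\tau^*=\tau_D$, which is optimal by \eqref{risk} and Lemma \ref{lem:dp}(c). Its risk is at most $1$, so $\E_{0,x}(\tau^*-\theta)^+\le1/c$ and $\tau^*$ is $\P_{0,x}$-a.s. finite.

\smallskip
(ii) By \eqref{fU}, $f_t(x)=1-x$ exactly when $x\ge A^*(t)$. This proves the second line of \eqref{system} and excludes every smaller level. Let $\rho$ be the exit time from a small neighbourhood of $(t,x)$. It is positive and bounded, and Lemma \ref{lem:bayes} gives
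\begin{equation}\label{local}
\E_{t,x}f_{t+\rho}(\pi_\rho)-f_t(x)+c\,\E_{t,x}\int_0^\rho\pi_s\,\d s=k\big(\Ei S_\rho-U(t,y)\big).
\end{equation}
As the neighbourhood shrinks, $\E_{t,x}\int_0^\rho\pi_s\,\d s\,/\,\E_{t,x}\rho\to x$. If $x<A^*(t)$, then eventually $\rho\le\tau_D$, because $D$ is closed. The right side of \eqref{local} then vanishes by Lemma \ref{lem:dp}(c), and the first line of \eqref{system} follows.

To exclude larger levels, let $A^*(t)<x<1$, so that $y>b:=b(t)$. Since $\psi^{t,y}=\psi^{t,b}+(y-b)L$, we have $S^{t,y}_\rho\ge S^{t,b}_\rho+c(y-b)\int_0^\rho L_s\,\d s$. Also $\Ei S_\rho^{t,b}\ge U(t,b)=U(t,y)$. By the chain rule, $\log\frac{\psi_s}{yL_s}=\int_0^s\psi_v^{-1}\,\d_vH(t+v)$, so $L_s\ge\psi_s/(2y)$ for $s<\rho$ once the neighbourhood is small. The right side of \eqref{local} is then at least $\frac{y-b}{2y}\,c\,\E_{t,x}\int_0^\rho\pi_s\,\d s$. Hence the quotient in \eqref{dynkin} does not tend to $-cx$.

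\smallskip
(iii) Suppose first that $b:=b(t)<\infty$. The concave function $U(t,\cdot)$ is continuous at $b>0$, which gives \eqref{contfit}. Now let $\beta>0$, and put
\[
g:=\Hb(t)-U(t+h,\cdot),\qquad b_h:=be^{-\beta\sqrt h}.
\]
The function $g$ is nonincreasing with values in $[0,1]$. We apply in turn the lower bound of Lemma \ref{lem:post} at $b_h$, then Lemma \ref{lem:shift}, and then the upper bound of Lemma \ref{lem:post} at $b$, where $U(t,b)=\Hb(t)$:
\[
0\le\Hb(t)-U(t,b_h)\le\Ei g(\psi_h^{t,b_h})\le e\,\big(\Ei g(\psi_h^{t,b})\big)^{2/3}\le e\,\big(c(b+1)h\big)^{2/3}.
\]
Since $b-b_h\sim b\beta\sqrt h$ as $h\downarrow0$, this says that $\Hb(t)-U(t,y)=O((b-y)^{4/3})$ as $y\uparrow b$. By \eqref{fU}, $1-x-f_t(x)=O((A^*(t)-x)^{4/3})$ as $x\uparrow A^*(t)$, which proves \eqref{smoothfit}.

Suppose next that $b(t)=\infty$, and let $\tau_y$ attain $U(t,y)$. Then $cy\,\Ei\int_0^{\tau_y}L_s\,\d s\le1$. As $L>0$, it follows that $\tau_y\to0$ in probability when $y\to\infty$. Hence $\Hb(t)\ge U(t,y)\ge\Ei\Hb(t+\tau_y)\to\Hb(t)$. Thus $f_t(x)/(1-x)=U(t,y)/\Hb(t)\to1$ as $x\uparrow1$, which gives both \eqref{contfit} and \eqref{smoothfit} at $A^*(t)=1$.

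\smallskip
(iv) For exponential $H$ the measure $\P_{t,x}$ does not depend on $t$, so neither do $f_t$ and $A^*(t)$. For $x<1$ the process $\pi$ stays below $1$ by \eqref{bayes}, while $\tau^*$ is finite. Hence $A^*<1$.

Put $q(x):=(f(x)-f(0))/x$. By concavity, $q(x)\ge q(1)\ge-1$, and $q(x)$ increases to some $p\in[-1,\infty]$ as $x\downarrow0$. We must show that $p=0$. Under $\P_{0,0}$ the positive variables $M_h:=\pi_h/H(h)$ have mean one. They tend to $1$ pathwise as $h\downarrow0$, by \eqref{psi}, \eqref{bayes} and right-continuity of $L$. By Lemma \ref{lem:bayes}, the case $t=y=0$ of Lemma \ref{lem:post} reads $0\le f(0)-\E_{0,0}f(\pi_h)\le chH(h)$, that is,
\[
-ch\le\E_{0,0}\big[q(\pi_h)M_h\big]\le0 .
\]
The left inequality and $q\le p$ give $p\ge0$. The right inequality and Fatou's lemma, applied to $(q(\pi_h)+1)M_h\ge0$, give $p\le0$. This proves \eqref{norment}.
\exit

\end{document}
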